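# Promising Area Search at Every Radius: The Sample Complexity of Multiscale Local Optimality in Lipschitz Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simulation is needed to find one solution that is nearly optimal in several of its own neighborhoods at once. The objective has a known Lipschitz constant, and the simulation output is bounded. We give a promising area search that meets any finite list of radii and tolerances with probability $1-\alpha$, using on the order of $C[\ln(1/\alpha)+\mathscr E]$ runs. Here $C$ is an explicit sum over scales, and $\mathscr E$ is the entropy of its distribution among groups of overlapping scales. On a cube, no algorithm does better by more than a factor depending on the dimension, provided that the tolerances are a fixed factor away from trivial. In particular, with $n$ runs a single solution can attain the minimax accuracy at every radius, including the global one, at the price of a factor $\ln n$ in sample size. This factor is necessary. The same solution has global error $O(\sqrt{\ln n/n})$ whenever the objective grows linearly away from its set of minimizers, whatever the shape of that set.

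**Keywords:** promising area search • local optimality • sample complexity • minimax lower bounds

## 1. Introduction

Random search methods for simulation optimization are usually classified as globally or locally convergent. Methods of the first kind keep exploring the whole feasible region (e.g., Andradóttir and Prudius 2010, Kiatsupaibul et al. 2018). Methods of the second kind, such as COMPASS (Hong and Nelson 2006), concentrate on a promising area around the incumbent. They give up distant solutions in order to learn faster about nearby ones.

In a continuous space this exchange involves a length scale. The surrogate-based promising area search (SPAS) of Fan and Hu (2018) keeps a ball of fixed radius $\delta$ inside its promising area, and its convergence proof concludes that limit points minimize the objective over such a ball. A large $\delta$ gives a stronger conclusion, whereas a small one concentrates the budget. Their analysis gives no rate and does not weigh these effects. This raises a more basic question: does the radius have to be chosen at all?

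The rates in the literature address other criteria. Chia and Glynn (2013) and Zhou and Spall (2026) study the global error of random search. For Lipschitz functions of $d$ variables, the minimax global error after $n$ runs has exponent $1/(d+2)$, and the exponent improves when the near-optimal sets are small (Kleinberg et al. 2008, Bubeck et al. 2011, Bartlett et al. 2019). Bachoc et al. (2021) and Zhao (2026) determine the instance-dependent cost of certifying a global optimum. The local minimax rates of Wang et al. (2018) are local in function space but still concern global error. Work on nonsmooth local optimization mostly seeks Goldstein stationary points, which need not be nearly optimal in any ball (Lin et al. 2022, Kornowski and Shamir 2024). The query complexity of local search on graphs, begun by Aldous (1983), uses exact values and a single neighborhood structure.

In this paper, we measure a solution $x$ by its *local gap*

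$$\Delta(x,r)=H(x)-\min\{H(y):y\in\mathbb X,\ \|y-x\|\le r\},$$

where $H$ is the objective and $\mathbb X$ is the feasible region. The user may prescribe bounds on $\Delta(x,r)$ at any finite set of radii. For bounded output and a known Lipschitz constant $L$, Theorems 1 and 2 give the minimax number of runs needed to meet all the bounds, up to a factor depending only on $d$. The upper bound holds on every compact region. The lower bound is for cubes and for tolerances a fixed factor away from trivial. We know of no earlier matching bounds for guarantees at several radii.

One consequence is that the radius need not be chosen. With $n$ runs and probability $1-\alpha$, one solution $\hat x$ satisfies

$$\Delta(\hat x,r)\le A_d\left(\frac{(Lr)^d\,\ln n\,\ln(1/\alpha)}{n}\right)^{1/(d+2)}\qquad\text{for all }r>0. \tag{1}$$

Without the factor $\ln n$, the right side is the minimax accuracy for a single radius fixed in advance. Theorem 3 shows that the factor cannot be reduced. As a second consequence, (1) gives global rates under growth conditions that do not depend on the size of the optimal set. These can be polynomially faster than the bounds based on near-optimal sets.

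The main difficulty is to decide how the error probability must be shared among scales. A union bound over the scales would put an additional factor $\ln\ln n$ in (1). We show that this loss is avoidable among scales that overlap, because a search that enters one small hidden basin is unlikely to miss another for many iterations. It is unavoidable among scales so far apart that a whole search problem at the smaller scale fits inside one basin at the larger. The entropy term records this distinction.

Several of our tools are borrowed. The accumulation of distance penalties comes from the variational principles of Ekeland (1974) and Borwein and Preiss (1987); related devices are used by Allen-Zhu (2018) and Bubeck and Mikulincer (2020). The selection step is median elimination (Even-Dar et al. 2006), and Zhao et al. (2023) showed that halving procedures benefit from having many good alternatives. The lower bound uses a standard change of measure (Kaufmann et al. 2016). An entropy over a different grouping appears in best-arm identification (Chen et al. 2017).

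Section 2 defines the complexity measure and the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives consequences and examples, and Section 6 concludes.

## 2. Penalized Promising Area Search

The problem is

$$\min_{x\in\mathbb X}\ \{H(x)=E[h(x,\phi)]\},$$

where $\mathbb X\subset\mathbb R^d$ is nonempty and compact. A *run* at $x$ produces one observation of $h(x,\phi)$. We use the maximum norm and write $B(x,r)=\{y\in\mathbb X:\|y-x\|\le r\}$. Output is scaled to lie in $[0,1]$, and distance is scaled so that $L=1$. To restore $L$, replace each length $r$ by $Lr$.

### 2.1. Requirements and Their Complexity

A *requirement* is a pair $(r,\epsilon)$ of positive numbers, and $x$ *meets* it if $\Delta(x,r)\le\epsilon$. Its *resolution* is $K=r/\epsilon$. Because $\Delta(x,r)\le\min\{r,1\}$, we consider only requirements with $K>1$ and $\epsilon<1$. Fix a nonempty finite set $\mathscr R$ of requirements and an error probability $\alpha\in(0,1/4]$.

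We first remove redundancy. Record a requirement of smallest tolerance, breaking ties arbitrarily. Delete all requirements whose resolution is less than four times that of the recorded one, and repeat until none is left. The recorded pairs $(r_i,\epsilon_i)$, $i=1,\dots,m$, with resolutions $K_i$, form the *skeleton*. They satisfy

$$\epsilon_{i+1}\ge\epsilon_i,\qquad K_{i+1}\ge4K_i,\qquad r_{i+1}\ge4r_i. \tag{2}$$

For every $(r,\epsilon)\in\mathscr R$ there is an $i$ with $\epsilon_i\le\epsilon$ and $r/\epsilon<4K_i$.

Next we divide $1,\dots,m$ into consecutive *blocks*. The first block starts at $1$. A block starting at $f$ consists of all $i\ge f$ with $\epsilon_i<r_f$. To interpret this, note that $\epsilon_i$ is also a length, namely the radius of the narrowest basin of depth $\epsilon_i$. Requirement $i$ thus involves the lengths in $[\epsilon_i,r_i]$, and within a block these intervals overlap.

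Put $c_i=K_i^d\epsilon_i^{-2}$. Let $C_b$ be the sum of the $c_i$ in block $b$, and let $C=\sum_bC_b$. Define

$$\mathscr E=\sum_b\frac{C_b}{C}\ln\frac{C}{C_b},\qquad 
\Psi=C\Big[\ln\frac1\alpha+\mathscr E\Big]=\sum_bC_b\ln\frac{C}{\alpha C_b}. \tag{3}$$

### 2.2. Algorithm Description

Iteration $k$ works at accuracy $\eta_k=4^{-k}$. Let $k_i$ be the integer with

$$\epsilon_i/128<\eta_{k_i}\le\epsilon_i/32, \tag{4}$$

so that $k_1\ge\dots\ge k_m\ge1$. For $1\le k\le k_1$, set

$$\kappa_k=\max_{i:\,k_i\ge k}K_i\,2^{(k_i-k)/d},\qquad s_k=\frac1{16d\,\kappa_k}.$$

Fix an index $i$ attaining the maximum, and let $b$ be its block. We say that iteration $k$ *belongs* to $i$ and to $b$, and we put

$$\alpha_b=\frac{\alpha C_b}{17C},\qquad \beta_k=\alpha_b\,2^{-(k_i-k)}.$$

Let $M_k$ be the smallest power of two that is at least $(241/s_k)^d$.

**Penalized Promising Area Search (PPAS)**

*Step 0.* Choose any $x_0\in\mathbb X$. Set $F_0=H$ and $k=1$.

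*Step 1.* Define the penalized objective and the promising area by

$$F_k(x)=F_{k-1}(x)+s_k\|x-x_{k-1}\|,\qquad P_k=B(x_{k-1},60\eta_k/s_k).$$

*Step 2.* Choose a maximal set $\Lambda_k\subseteq P_k$ whose points are more than $\eta_k/2$ apart.

*Step 3.* Obtain $x_k$ by applying the selection procedure below to $(\Lambda_k,F_k,M_k,\eta_k,\beta_k)$. If $k=k_1$, return $\hat x=x_k$. Otherwise increase $k$ by one and go to Step 1.

**Selection procedure for $(\Lambda,F,M,\eta,\beta)$.** Initially all candidates in $\Lambda$ survive. In round $u=1,\dots,\log_2M$, put

$$\gamma_u=\frac{\eta}{2u(u+1)},\qquad \pi_u=\beta\,2^{-u-5},\qquad n_u=\Big\lceil\frac{\ln(1/\pi_u)}{2\gamma_u^2}\Big\rceil .$$

Estimate $F$ at each survivor by averaging $n_u$ new runs and adding the known penalty $F-H$. Keep the $M2^{-u}$ survivors with the lowest estimates, or all of them if there are no more than that. Return the last survivor.

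A cube of side $a$ contains at most $\lceil2a/\eta_k\rceil^d$ points of $\Lambda_k$, so $|\Lambda_k|\le M_k$. Also, $\kappa_{k-1}\ge2^{1/d}\kappa_k$ and $1-2^{-1/d}\ge1/(2d)$, so

$$s_1+\dots+s_k\le\frac1{8\kappa_k}. \tag{5}$$

In particular, $F_k$ is $2$-Lipschitz. The penalties confine the global minimizers of $F_k$ to $P_k$, and (5) ensures that they distort comparisons only slightly at the radii for which accuracy $\eta_k$ is required.

## 3. Sample Complexity of PPAS

We use two assumptions.

**Assumption 1 (A1).** *$H$ is $1$-Lipschitz on $\mathbb X$.*

**Assumption 2 (A2).** *Given the past, a run at $x$ is drawn from a distribution on $[0,1]$ that depends only on $x$ and has mean $H(x)$.*

The symbols $A_d$ and $a_d$ denote positive constants that depend only on $d$ and may change between statements.

We begin with the selection procedure. The *gap* of a candidate $y$ is $F(y)-\min_\Lambda F$. Part (a) below is the usual guarantee for median elimination. Parts (b) and (c) show that the error probability is smaller when many candidates are good, and also when few are competitive.

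**Lemma 1.** *Assume A2. Let $M\ge|\Lambda|$ be a power of two, $\eta\le1$, and $\beta\le1/2$. The selection procedure uses at most $AM\eta^{-2}\ln(1/\beta)$ runs, where $A$ is an absolute constant. For every integer $q\ge1$, the gap $\hat g$ of its output satisfies the following.*

*(a) $P(\hat g>\eta)\le\beta$.*

*(b) If at least $8^q$ candidates have gap at most $g$, then $P(\hat g>g+\eta)\le2^{1-q}\beta$.*

*(c) If at most $M2^{-q-1}$ candidates have gap at most $2^q\eta$, then $P(\hat g>\eta)\le2^{1-q}\beta$.*

**Proof.** The number of runs is at most $\sum_uM2^{1-u}n_u$, and $n_u$ is at most a constant times $u^5\eta^{-2}\ln(1/\beta)$. This gives the first assertion.

Condition on the history before round $u$, and write $S=M2^{-u}$. There are at most $2S$ survivors, and their estimates are independent. By Hoeffding's (1963) inequality, an estimate is too high by more than $\lambda\gamma_u$ with probability at most $\pi_u^{\lambda^2}$. The same bound holds for being too low.

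Suppose that $t\ge1$ specified survivors have gap at most $g$. We claim that at least $\lceil t/4\rceil$ candidates with gap at most $g+2\gamma_u$ survive the round, except with probability

$$2(16\pi_u)^{\lceil t/4\rceil}\le\beta\,2^{-u}\,2^{1-\lceil t/4\rceil}. \tag{6}$$

The probability that at least $t/2$ of the specified survivors are overestimated by more than $\gamma_u$ is at most $2^t\pi_u^{\lceil t/2\rceil}$. The probability that at least $S/2$ survivors are underestimated by more than $\gamma_u$ is at most $2^{2S}\pi_u^{\lceil S/2\rceil}$. Since $t\le2S$, each bound is at most $(16\pi_u)^{\lceil t/4\rceil}$.

Outside these two events, more than $t/2$ of the specified survivors have estimates at most $\min_\Lambda F+g+\gamma_u$. If all of these are kept, the claim holds. Otherwise $S$ candidates with estimates at most this level are kept, and more than $S/2\ge t/4$ of them have gap at most $g+2\gamma_u$. This proves the claim.

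Since $\sum_u2\gamma_u\le\eta$, applying (6) with $t=1$ in every round gives (a).

For (b), apply (6) with $t=8^q4^{1-u}$ in the rounds $u\le q$. Then $t/4\ge2^q\ge q+1$, so these rounds contribute at most $2^{-q}\beta$. Apply it with $t=1$ in the later rounds, which also contribute at most $2^{-q}\beta$.

For (c), fix a best candidate and a round $u\le q$. If that candidate is dropped, at least $S/2$ candidates with gap exceeding $2^q\eta$ have estimates no larger than its own. Hence either it is overestimated by more than $2^{q-1}\eta$, or at least $S/2$ survivors are underestimated by more than that amount. Because $\gamma_u\le\eta/4$, each such deviation has probability at most $\pi_u^{4^{q+1}}\le2^{-q}\pi_u$. By Markov's inequality, the best candidate is dropped with probability at most $5\cdot2^{-q}\pi_u\le2^{-u-q}\beta$. Sum over $u\le q$ and treat the later rounds as in (b). □

Write $F_k^*=\min_{\mathbb X}F_k$ and $e_k=F_k(x_k)-F_k^*$. We say that iteration $k$ *fails* if $e_k>12\eta_k$, and that it is *sharp* if $e_k\le2\eta_k$. Iteration $0$ does not fail, since $e_0\le1$. The next lemma is deterministic.

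**Lemma 2.** *Assume A1 and A2.*

*(a) For $k\le k'$, we have $F_{k'}^*\le F_k^*+\sum_{j=k}^{k'-1}e_j$.*

*(b) If iteration $k-1$ does not fail, then $P_k$ contains every $y\in\mathbb X$ with $F_k(y)\le F_k^*+10\eta_k$, and $\min_{\Lambda_k}F_k\le F_k^*+\eta_k$.*

*(c) If no iteration fails, then $\hat x$ meets every requirement in $\mathscr R$.*

**Proof.** The new penalty vanishes at $x_{k-1}$, so

$$F_k^*\le F_k(x_{k-1})=F_{k-1}^*+e_{k-1}.$$

Iterating gives (a).

For $y$ as in (b), combine this inequality with $F_k(y)\ge F_{k-1}^*+s_k\|y-x_{k-1}\|$. We obtain

$$s_k\|y-x_{k-1}\|\le e_{k-1}+10\eta_k\le58\eta_k,$$

so $y\in P_k$. By maximality, every point of $P_k$ is within $\eta_k/2$ of $\Lambda_k$. Since $F_k$ is $2$-Lipschitz, (b) follows.

For (c), part (a) gives, for every $k\le k_1$,

$$F_k(\hat x)\le F_{k_1}(\hat x)\le F_k^*+\sum_{j=k}^{k_1}e_j\le F_k^*+16\eta_k.$$

Take $k=k_i$ and use (4), (5), and $\kappa_{k_i}\ge K_i$. For all $y\in\mathbb X$,

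$$H(\hat x)-H(y)\le\frac{\epsilon_i}{2}+\frac{\|\hat x-y\|}{8K_i}.$$

Given $(r,\epsilon)\in\mathscr R$, choose $i$ with $\epsilon_i\le\epsilon$ and $r/\epsilon<4K_i$. The right side is then less than $\epsilon$ on $B(\hat x,r)$. □

The following proposition replaces the union bound. It shows that a long stretch of iterations carries no more risk, up to a constant, than a single iteration.

**Proposition 1.** *Assume A1 and A2. Let $I$ be a set of iterations contained in an interval of $w$ consecutive integers. Suppose that $\kappa_k\ge64^{w-1}$ and $\beta_k\le\beta$ for all $k\in I$. Then the probability that the first failure occurs in $I$ is at most $4\beta$.*

**Proof.** Let

$$\Gamma_k=\{y\in\Lambda_k:F_k(y)\le F_k^*+10\eta_k\}.$$

This set is determined before the runs of iteration $k$ are made. Call the iteration *crowded* if $|\Gamma_k|\ge8^w$.

By Lemmas 1(b) and 2(b), a crowded iteration in $I$ that is preceded by no failure fails with conditional probability at most $2^{1-w}\beta$. The probability that the first failure is at such an iteration is therefore at most $w2^{1-w}\beta\le\beta$.

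Let $\tau$ be the first iteration in $I$ that is not crowded. By Lemmas 1(a) and 2(b), the probability that $\tau$ exists, is preceded by no failure, and is not sharp is at most $\beta$.

It remains to consider a first failure after a sharp $\tau$. Suppose that $\tau=k$ is sharp, that $k+q\in I$ with $q\ge1$, and that no iteration before $k+q$ fails. By Lemma 2(a),

$$F_{k+q}^*\le F_k^*+2\eta_k+12\sum_{j>k}\eta_j=F_k^*+6\eta_k.$$

If $y\in\Lambda_{k+q}$ has gap at most $2^q\eta_{k+q}$, then

$$F_k(y)\le F_{k+q}(y)\le F_{k+q}^*+(1+2^q)\eta_{k+q}\le F_k^*+7\eta_k.$$

Thus $y\in P_k$, and $y$ is within $\eta_k/2$ of a point of $\Gamma_k$. There are consequently at most $8^w(2\cdot4^q)^d$ such candidates. Since $q<w$,

$$2^{q+1}8^w(2\cdot4^q)^d\le(2\cdot64^w)^d\le(128\kappa_{k+q})^d\le M_{k+q}.$$

Lemma 1(c) now shows that iteration $k+q$ fails with conditional probability at most $2^{1-q}\beta$. Summing over $q$ and over the disjoint events $\{\tau=k\}$ gives at most $2\beta$. The three contributions total $4\beta$. □

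We can now prove the upper bound.

**Theorem 1.** *Under A1 and A2, PPAS uses at most $A_d\Psi$ runs on every sample path. With probability at least $1-\alpha$, its output meets every requirement in $\mathscr R$. The constant $A_d$ does not depend on $\mathbb X$.*

**Proof.** Fix a block $b$ with first index $f$ and last index $\ell$, and put $w=\lceil\log_{64}K_f\rceil\ge1$. Every iteration $k$ belonging to $b$ has $k\le k_f$, and hence $\kappa_k\ge K_f>64^{w-1}$. By (4) and the definition of a block,

$$4^{k_f-k_\ell}<4\epsilon_\ell/\epsilon_f<4K_f\le4^{3w+1}.$$

So $[k_\ell,k_f]$ contains at most $3w+1\le4w$ integers. Apply Proposition 1 four times to the iterations in this range that belong to $b$. The first failure is among them with probability at most $16\alpha_b$.

An iteration $k<k_\ell$ belonging to $b$ has $\beta_k\le2^{-(k_\ell-k)}\alpha_b$. By Lemmas 1(a) and 2(b), these iterations contribute at most $\alpha_b$. The probability of any failure is thus at most $17\sum_b\alpha_b=\alpha$, and Lemma 2(c) gives correctness.

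To count the runs, suppose that iteration $k=k_i-u$ belongs to $i$ and to $b$. Then

$$M_k\le2(3856d)^dK_i^d\,2^u,\qquad \eta_k^{-2}\le128^2\,16^{-u}\epsilon_i^{-2},\qquad \ln\frac1{\beta_k}\le(u+4)\ln\frac{C}{\alpha C_b}.$$

By Lemma 1, this iteration uses at most $A_d(u+4)8^{-u}c_i\ln(C/(\alpha C_b))$ runs. Summing over $u\ge0$ and over $i$ gives $A_d\Psi$. □

## 4. A Matching Lower Bound

In this section $\mathbb X=[0,D]^d$, and every requirement satisfies

$$r\le D,\qquad r/\epsilon\ge40,\qquad \epsilon\le1/12. \tag{7}$$

An algorithm may be randomized, may choose its runs and its stopping time adaptively, and may return any point of $\mathbb X$.

The hard objectives are terraced funnels. Each block may hide one pit in one of its terraces. A pit contains a full copy of the construction at smaller scales, so an algorithm that finds it must start searching again.

**Construction.** Retain either the odd-numbered or the even-numbered blocks, and renumber them $1,\dots,J$. Let $f(b)$ and $\ell(b)$ be the first and last indices of block $b$. Put $\rho_b=r_{\ell(b)}/2$ and $\rho_0=0$. For $b\ge2$, let $f'$ start the omitted block between $b-1$ and $b$. Then $4r_{\ell(b-1)}\le r_{f'}\le\epsilon_{f(b)}$. Hence, for all $b\ge1$,

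$$8\rho_{b-1}\le\epsilon_{f(b)}. \tag{8}$$

For each retained index $i$, choose $\lfloor K_i/40\rfloor^d$ disjoint open cubes of radius $5\epsilon_i$ inside $(r_i/4,r_i/2)^d$. By (2), the cubes for different indices are also disjoint. If $z$ is the center of one of them, write $Q(z)$ for the cube and $\epsilon(z)=\epsilon_i$. Then

$$10\epsilon_i\le r_i/4\le\|z\|\le r_i/2-5\epsilon_i. \tag{9}$$

Let $\mathcal Z_b$ be the set of centers arising from block $b$, and put $\epsilon(0)=0$.

An instance is a vector $\theta=(z_1,\dots,z_J)$ with $z_b\in\mathcal Z_b\cup\{0\}$. Define on $\mathbb R^d$

$$T_i(x)=2\epsilon_i+(\|x\|-r_i/2)^+,\qquad G_0(x)=\|x\|,$$

$$G_b(x)=\min\Big\{G_{b-1}(x),\ \ G_{b-1}(x-z_b)-2\epsilon(z_b),\ \ \min_{i\in b}T_i(x)\Big\}. \tag{10}$$

Let $(\bar r,\bar\epsilon)$ be the last retained requirement. Tile $\mathbb X$ by $\lfloor D/\bar r\rfloor^d$ equal cubes, whose side then lies in $[\bar r,2\bar r)$. With $Z_J$ the set of their centers, put

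$$H_\theta(x)=\frac12+\min\Big\{2\bar\epsilon,\ \min_{v\in Z_J}G_J(x-v)\Big\}. \tag{11}$$

This function is $1$-Lipschitz. By (7) and (8), $G_J\ge-2\sum_b\epsilon_{\ell(b)}\ge-3\bar\epsilon$, so $1/4\le H_\theta\le3/4$. A run at $x$ returns a Bernoulli variable with mean $H_\theta(x)$.

Define $Z_{b-1}=Z_b\cup(Z_b+z_b)$. The open cubes of radius $\rho_b$ centered on $Z_b$ are called the *level-$b$ cubes*. Those of level $J$ lie in distinct tiles. By (8) and (9), the level-$b$ cube centered at $v$ contains the level-$(b-1)$ cubes centered at $v$ and $v+z_b$, and these two are disjoint if $z_b\ne0$. The cubes of each level are therefore pairwise disjoint. The same inequalities give $\|z_1\|+\dots+\|z_b\|\le\rho_b$ and $Z_0\subset\mathbb X$.

We first show that a correct output identifies the instance.

**Lemma 3.** *No point of $\mathbb X$ meets all the retained requirements for two different instances.*

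**Proof.** Call $x$ *valid* for a function on $\mathbb R^d$ if it meets the retained requirements with balls taken in $\mathbb R^d$. If $x$ is valid for a minimum of functions, it is valid for each function that attains the minimum at $x$.

We claim that every point valid for $G_b$ is within $\epsilon_{f(1)}$ of $z_1+\dots+z_b$. For $b=0$ this follows from requirement $f(1)$, by moving toward the origin. For $b\ge1$, let $x$ be valid and consider which term attains the minimum in (10).

- Suppose it is $T_i$. If $\|x\|\le r_i$, moving to the origin lowers $G_b$ by at least $2\epsilon_i$, because $G_b(0)\le0$. Otherwise, moving a distance $r_i/2$ toward the origin lowers it by at least $r_i/2>\epsilon_i$. Both cases contradict validity.
- Suppose it is $G_{b-1}(x)$ and $z_b\ne0$. Moving to $x+z_b$ lowers $G_b$ by at least $2\epsilon(z_b)$. By (9), this also contradicts validity.

In the remaining case, $G_{b-1}(x-z_b)-2\epsilon(z_b)$ attains the minimum. Then $x-z_b$ is valid for $G_{b-1}$, and the claim follows by induction.

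Now let $x\in\mathbb X$ meet the retained requirements for $H_\theta$ on $\mathbb X$. The function $H_\theta$ is a minimum of nondecreasing functions of distances to points of $Z_0\subset\mathbb X$. Coordinatewise projection onto $\mathbb X$ increases neither these distances nor the distance to $x$. Hence $x$ is valid on $\mathbb R^d$.

The constant $2\bar\epsilon$ cannot attain the minimum in (11) at $x$, since a tile center within $\bar r$ of $x$ has value at most $1/2$. By the claim, there is a $v\in Z_J$ with

$$\|x-v-(z_1+\dots+z_J)\|\le\epsilon_{f(1)}.$$

By (8) and (9), $\|x-v\|<\rho_J$, so $x$ determines $v$.

Finally, let $b$ be the largest coordinate at which two instances differ. Their $b$th coordinates are at least $10\epsilon_{f(b)}$ apart. Their sums $z_1+\dots+z_J$ are therefore at least $10\epsilon_{f(b)}-2\rho_{b-1}>2\epsilon_{f(1)}$ apart, and the last display cannot hold for both. □

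Next we show that no run gives information about more than one absent pit.

**Lemma 4.** *Fix $\theta$. For each $b$ with $z_b=0$ and each $z\in\mathcal Z_b$, let $\theta^{b,z}$ be obtained by replacing $z_b$ with $z$, and put $U_{b,z}=Z_b+Q(z)$. Then $|H_\theta-H_{\theta^{b,z}}|$ is at most $5\epsilon(z)$ and vanishes outside $U_{b,z}$. The sets $U_{b,z}$ are pairwise disjoint.*

**Proof.** Induction using (8)–(10) gives $G_b(x)\ge\|x\|-\rho_b$. Let $z$ arise from index $i$. The term that the replacement adds to (10) satisfies

$$G_{b-1}(x-z)-2\epsilon_i\ge\|x-z\|-3\epsilon_i.$$

Before the replacement, (9) gives

$$G_b(x)\le T_i(x)\le2\epsilon_i+(\|x-z\|-5\epsilon_i)^+.$$

So $G_b$ is unchanged outside $Q(z)$, and it changes by at most $5\epsilon_i$ inside.

Expanding (10) and (11) expresses $H_\theta$ as a minimum of terms of the form $G_b(x-v)$ plus a constant, with $v\in Z_b$, and of terms not involving $z_b$. Neither $Z_b$ nor the constants depend on $z_b$. This proves the first assertion.

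For a fixed $b$, the sets $U_{b,z}$ are disjoint because the cubes $Q(z)$ are disjoint and so are the level-$b$ cubes. A set $U_{b',z'}$ with $b'<b$ lies in the level-$(b-1)$ cubes. Since $z_b=0$, these are centered on $Z_b$. Their radius is less than $r_{f(b)}/4$, so they miss every $U_{b,z}$. □

**Theorem 2.** *Let $\mathbb X=[0,D]^d$, let $\alpha\le1/4$, and let every requirement in $\mathscr R$ satisfy (7). Suppose that an algorithm meets all the requirements with probability at least $1-\alpha$ on every problem satisfying A1 and A2. Then on some such problem its expected number of runs is at least $80^{-d}\Psi/4288$.*

**Proof.** Let $n$ be the largest expected number of runs over the instances constructed from the odd and from the even blocks. We may assume that $n$ is finite. Fix one parity. By Lemma 3, the output determines an estimate $\hat\theta$ with $P_\theta(\hat\theta=\theta)\ge1-\alpha$ for every $\theta$.

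For an instance $\theta$ with $z_b\ne0$, let $p_b(\theta)$ be the probability under $\theta$ that $\hat\theta$ equals $\theta$ with its $b$th coordinate set to zero. These errors are disjoint for different $b$, so

$$\sum_{b:\,z_b\ne0}p_b(\theta)\le\alpha. \tag{12}$$

Let $\mathrm{kl}$ denote Bernoulli relative entropy, and let $X_t$ be the point of the $t$th run. The chain rule and the data processing inequality give

$$E_\theta\sum_t\mathrm{kl}\big(H_\theta(X_t),H_{\theta'}(X_t)\big)\ge\mathrm{kl}\big(P_\theta(V),P_{\theta'}(V)\big)$$

for every event $V$ determined at termination (compare Kaufmann et al. 2016, Lemma 1).

Take $\theta$ with $z_b=0$, $\theta'=\theta^{b,z}$, and $V=\{\hat\theta=\theta\}$. For means in $[1/4,3/4]$, we have $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. For $p\ge3/4$ and $p'\le1/4$, we have

$$\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2\ge\tfrac14\ln(1/p').$$

By Lemma 4, the number $N_{b,z}$ of runs in $U_{b,z}$ therefore satisfies

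$$E_\theta N_{b,z}\ge\frac1{536\,\epsilon(z)^2}\ln\frac1{p_b(\theta^{b,z})}. \tag{13}$$

Put $W_b=\sum_{z\in\mathcal Z_b}\epsilon(z)^{-2}$, and note that $W_b\ge80^{-d}C_b$. Draw the coordinates of $\theta$ independently, with $z_b=0$ with probability $1/2$ and $z_b=z$ with probability $\epsilon(z)^{-2}/(2W_b)$. Let $\bar p_b=E[p_b(\theta)\mid z_b\ne0]$. By (12), $\bar p_b\le\alpha$ and $\sum_b\bar p_b\le2\alpha$.

Sum (13) over the disjoint sets of Lemma 4, and average over $\theta$. Jensen's inequality gives

$$n\ge\frac1{1072}\sum_bW_b\,E\Big[\ln\frac1{p_b(\theta)}\,\Big|\,z_b\ne0\Big]\ge\frac{80^{-d}}{1072}\sum_bC_b\ln\frac1{\bar p_b}.$$

Add the inequalities for the two parities, where an empty parity contributes zero. With $b$ now ranging over all blocks,

$$2n\ge\frac{80^{-d}}{1072}\sum_bC_b\ln\frac1{\bar p_b},\qquad \bar p_b\le\alpha,\qquad \sum_b\bar p_b\le4\alpha\le1.$$

The first constraint shows that the sum on the right is at least $C\ln(1/\alpha)$. The second, with Gibbs' inequality, shows that it is at least $C\mathscr E$. It is therefore at least $\Psi/2$. □

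## 5. Consequences and Examples

### 5.1. All Radii at Once

For one requirement satisfying (7), the complexity is of order $r^d\epsilon^{-d-2}\ln(1/\alpha)$. In that range, an algorithm designed for the single radius $r$ can thus guarantee a tolerance of order $(r^d\ln(1/\alpha)/n)^{1/(d+2)}$ with $n$ runs, and no better. The next result gives the price of not fixing $r$. Write

$$t_n=\frac{\ln n\,\ln(1/\alpha)}{n}.$$

**Theorem 3.** *Assume A1 and A2, and let $\alpha\le1/4$.*

*(a) For every compact $\mathbb X$ and every $n\ge3$, PPAS can be configured to use at most $n$ runs so that, with probability at least $1-\alpha$,*

$$\Delta(\hat x,r)\le A_d\,(r^dt_n)^{1/(d+2)}\qquad\text{for all }r>0. \tag{14}$$

*(b) There is an $a_d>0$ such that, for every cube $\mathbb X$ and all sufficiently large $n$, no algorithm using $n$ runs provides this guarantee on all problems with $a_d$ in place of $A_d$.*

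**Proof.** For $c>0$, put $\omega(r)=(r^d/c)^{1/(d+2)}$. For $i\ge0$, put

$$K_i=4^i,\qquad \epsilon_i=2^{id}/\sqrt c,\qquad r_i=K_i\epsilon_i.$$

Then $\omega(r_i)=\epsilon_i$ and $c_i=c$. Let $\mathscr R$ consist of the pairs with $i\ge1$ and $\epsilon_i<1$, say $i=1,\dots,m$. This set is its own skeleton.

A point meeting these requirements satisfies $\Delta(x,r)\le2^d\omega(r)$ for every $r$. Indeed, for $r\le r_0$ we have $\Delta(x,r)\le r\le\omega(r)$. For $r_{i-1}\le r\le r_i$ with $1\le i\le m$, we have $\Delta(x,r)\le\epsilon_i=2^d\omega(r_{i-1})$. For $r\ge r_m$, we have $\Delta(x,r)\le1\le\epsilon_{m+1}=2^d\omega(r_m)$. If $m=0$, no runs are needed. Otherwise $m\le\ln c$.

Put $\lambda=1+2/d$. A block starting at $f$ contains all indices $i\le m$ with $f\le i<\lambda f$, so successive starting indices grow by a factor of at least $\lambda$. The block $j$ places before the last one therefore has $C_b/C\le\lambda^{1-j}$. Gibbs' inequality with the weights $2^{-j-1}$ gives

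$$\mathscr E\le\ln2\sum_{j\ge0}(j+1)\lambda^{1-j},$$

which depends only on $d$. By Theorem 1, PPAS uses at most $A'c\ln c\,\ln(1/\alpha)$ runs, where $A'\ge1$ depends only on $d$. Taking $c=1/(A't_n)\le n$ proves (a).

For (b), suppose that the guarantee holds with constant $a$, and take $c=1/(a^{d+2}t_n)$. The output then meets all the pairs $(r_i,\epsilon_i)$ with probability at least $1-\alpha$. Since $r_i=2^{i(d+2)}/\sqrt c$, at least $\ln n/(2d+4)$ of these pairs satisfy (7) when $n$ is large. Theorem 2, applied to them, gives

$$n\ge\frac{80^{-d}}{4288}\cdot\frac{c\ln n\,\ln(1/\alpha)}{2d+4}=\frac{80^{-d}\,n}{4288\,(2d+4)\,a^{d+2}}.$$

This is impossible when $a$ is small enough in terms of $d$. □

There is also a version with probability one and no budget fixed in advance.

**Corollary 1.** *Under A1 and A2, there is an algorithm whose recommendations $\hat x_n$ satisfy, with probability one, for all sufficiently large $n$ and all $r>0$,*

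$$\Delta(\hat x_n,r)\le A_d\Big(\frac{r^d\ln n\,\ln\ln n}{n}\Big)^{1/(d+2)}.$$

**Proof.** In epoch $j\ge2$, apply Theorem 3(a) with budget $2^j$ and $\alpha=j^{-2}$, spending any unused runs arbitrarily. Recommend the output of the last completed epoch. For large $n$, its budget is between $n/4$ and $n$. By the Borel–Cantelli lemma, only finitely many epochs violate (14). □

### 5.2. Global Optimization Under a Growth Condition

Let $H^*$ be the minimum of $H$, and let $X^*$ be the set of its global minimizers.

**Corollary 2.** *Suppose that $H(x)-H^*\ge\mu\,\mathrm{dist}(x,X^*)^\nu$ on $\mathbb X$, where $\mu>0$ and $\nu\ge1$. Whenever (14) holds,*

$$H(\hat x)-H^*\le\big(A_d\,\mu^{-d/\nu}\,t_n\big)^{1/(2+d-d/\nu)}.$$

**Proof.** Let $g=H(\hat x)-H^*$, which we may assume is positive, and let $r=\mathrm{dist}(\hat x,X^*)$. Then $g=\Delta(\hat x,r)$ and $r\le(g/\mu)^{1/\nu}$. By (14), $g^{d+2}\le A_d(g/\mu)^{d/\nu}t_n$. Solving for $g$ gives the result. □

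The algorithm does not use $\mu$ or $\nu$, and the bound does not involve the size of $X^*$. For example, let $H$ be comparable to the distance from a compact smooth hypersurface. Covering its $\epsilon$-optimal set takes on the order of $\epsilon^{-(d-1)}$ balls of radius $\epsilon$. The bounds based on such coverings therefore give an error of $n^{-1/(d+1)}$, up to logarithms. Corollary 2 gives $O(\sqrt{\ln n/n})$ for fixed $\alpha$.

### 5.3. The Entropy Term and the Fixed Margin

The costs of the individual requirements do not determine their joint cost. Consider $m$ requirements that satisfy (7) and have the same cost $c$, so that $\epsilon_i=(K_i^d/c)^{1/2}$.

- If $K_{i+1}=4K_i$ and $K_1>2^{dm}$, they form one block. The complexity is of order $cm\ln(1/\alpha)$.
- If $K_{i+1}=K_i^3$, each is its own block. The complexity is of order $cm\ln(m/\alpha)$.

The construction of Section 4 also shows what a fixed margin costs. Take a cube with $D\le1/2$ and one requirement satisfying (7). Replace (11) by $H_\theta(x)=1/2+G_1(x-v)$, where $v$ is the center of the cube. The values remain in $[1/4,3/4]$, and Lemmas 3 and 4 and inequality (13) hold with $Z_1=\{v\}$.

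Suppose that each of $n$ sampled points has conditional density at most $A_d\delta^{-d}$, as in SPAS with margin $\delta\le D$. The left side of (13) is then at most $A_d\,n(10\epsilon/\delta)^d$. Meeting the requirement on all problems therefore forces

$$n\ge a_d\,\delta^d\epsilon^{-d-2}\ln(1/\alpha),$$

however small $r$ is. At $r=40\epsilon$, PPAS needs only $A_d\,\epsilon^{-2}\ln(1/\alpha)$ runs.

## 6. Conclusions and Future Research

For Lipschitz problems on a cube with bounded output, the quantity $\Psi$ in (3) is the minimax cost of any finite set of local optimality requirements satisfying (7), up to a factor depending on the dimension. In this model, local and global search are nearly compatible. One solution can attain the best guarantee at every radius, and the price in sample size is of order $\ln n$.

The results concern the number of simulation runs. The constants are large and grow rapidly with $d$, and we have not tested PPAS numerically. The algorithm also requires an upper bound on the Lipschitz constant, and the cost of adapting to an unknown constant at all radii remains to be determined. Another open question is whether the factor $\ln\ln n$ in Corollary 1 is necessary for a guarantee that holds with probability one.
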